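# Location and shape of a polyhedral facility with prescribed orientations in $\mathbb R^n$. Convexity and uniqueness properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We look for the location and the shape of a convex polytope, with facet normals in a prescribed finite set $U$ and a lower bound on its volume, that minimizes the average distance to a demand in $\mathbb R^n$, $n\ge2$. For rectangles this is known to be a convex program. For other sets $U$ the objective need not be convex in the positions of the facets. Nevertheless, for every $U$ in the plane, and for products of polygons and simplices in any dimension, we show that the problem has a hidden convexity and that a balance condition on the faces implies global optimality. For these sets the optimal facility is unique if the gauge is strict. When $U=-U$, we prove that the convexity property and the uniqueness property each hold if and only if the admissible polytopes are, up to a linear map, products of polygons and segments.

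*Keywords:* Regional location; Average distance; Fixed orientations; Brunn–Minkowski inequality

## 1. The model

The Weber problem asks for a point that minimizes the mean distance to the demand. In its regional versions the demand, the facility or both occupy a region. A point facility with regional demand is treated in [1,2,3], and facilities of a given shape are located in [4].

Carrizosa, Muñoz-Márquez and Puerto [5] made the shape a decision variable. For a rectangle parallel to the axes, they proved that the average distance is convex in the center and the semi-edges. They deduced that the optimal rectangle is found by equating the average distances to its facets, and that it is unique for strict gauges. Their argument works because all rectangles are affine images of one cube. It does not apply once a single further direction is allowed for the sides, as in the octilinear layout of a circuit. We know of no later extension of these results to such facilities, which are the subject of this paper.

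Let $n\ge 2$, and let $U=\{u_1,\dots,u_m\}$ be a set of unit vectors that positively spans $\mathbb R^n$. Denote by $\mathcal P(U)$ the family of the polytopes
$$P(h)=\{x\in\mathbb R^n:\ u_i\cdot x\le h_i,\ i=1,\dots,m\}$$
that have non-empty interior. For $K\in\mathcal P(U)$, let $|K|$ be its volume, $h_K$ its support function and $F(K,u)$ its face with outer normal $u$. This face need not be a facet.

Distances are measured by a gauge $\gamma$, that is, a finite sublinear function which is positive off the origin. The gauge is *strict* if its unit sphere contains no segment. The demand is a probability measure $p$ with finite mean. Put
$$f(x)=\int\gamma(x-a)\,dp(a).$$
We write $\overline g(S)$ for the mean of a function $g$ over a polytope $S$, taken in the dimension of $S$. Thus $\overline f(K)$ is the average distance between the demand and $K$. Given $k>0$, the problem is
$$\min\ \overline f(K)\qquad\text{s.t.}\quad K\in\mathcal P(U),\quad |K|\ge k. \tag{1}$$
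The function $f$ is convex and coercive. Unless a gauge is mentioned, $f$ will denote any finite function with these two properties.

We say that $U$ is *split* if, after a linear change of variables, $\mathbb R^n=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_q}$ and $U$ is the union of sets $U_j\subset\mathbb R^{d_j}$, where for each $j$ either $d_j=2$ or $U_j$ has $d_j+1$ elements. The members of $\mathcal P(U)$ are then products of polygons and simplices, segments being simplices. Every $U$ in the plane is split, and rectangles are the case in which all $d_j=1$.

A polytope $K\in\mathcal P(U)$ is *balanced at level $\lambda$* if
$$\overline f(F(K,u))\le\lambda\quad\text{for all }u\in U,\quad\text{with equality whenever }F(K,u)\text{ is a facet}.$$

The convexity and uniqueness theorems of [5] say that rectangles have the following two properties.

**(C)** For $K_0,K_1\in\mathcal P(U)$ and $0<t<1$ there is one $K\in\mathcal P(U)$ such that, for all gauges and all demands simultaneously,
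$$|K|^{1/n}\ge(1-t)|K_0|^{1/n}+t|K_1|^{1/n},\qquad \overline f(K)\le(1-t)\overline f(K_0)+t\overline f(K_1). \tag{2}$$

**(Q)** Problem 1 has exactly one optimal solution for every strict gauge, every demand and every $k>0$.

We prove that every split set has both properties (Theorem 11 and Corollary 9). For split sets and an arbitrary gauge, provided that the optimal value exceeds $\min f$, the optimal solutions are the balanced polytopes of volume $k$, and they are translates of one another (Theorem 8). If $U=-U$, that is, if the facets are required to be parallel to given hyperplanes, then (C) and (Q) hold *only* for split sets (Theorem 15).

The main tool is a Brunn–Minkowski inequality for a concave weight that changes sign (Theorem 5). Its proof applies to each corner of a polygon the reversed Brunn–Minkowski inequality for coconvex sets of Khovanskii and Timorin [6] and Schneider [7], see also [8]. The two parts of the weight are then subtracted as in Leng's inequality for volume differences [9].

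Property (C) is a convexity in the sense of Fan [10]. The closest use of optimal transport that we know is McCann's uniqueness theorem for planar convex crystals in a convex potential [11], where there is a surface energy and the normals are free. The negative results involve the monotypic polytopes of McMullen, Schneider and Shephard [12].

## 2. Properties of the average distance to a polytope

### 2.1. General properties

Call Problem 1 *non-degenerate* if its optimal value exceeds $\min f$. This is the case whenever $k$ is larger than the volume of the set of minimizers of $f$.

**Lemma 1.** *For each constant $C$, the family of all $K\in\mathcal P(U)$ with $|K|\ge k$ and $\overline f(K)\le C$ is compact in the Hausdorff metric. Hence Problem 1 has an optimal solution of volume $k$. If the problem is non-degenerate, every optimal solution has volume $k$.*

**Proof.** Since $f$ is convex and coercive, the mean of $|x|$ over the members of the family is at most some constant $M$. If $x_0\in K$, the subset $(x_0+K)/2$ of $K$ has volume $2^{-n}|K|$, and the mean of $|x|$ over it is at least $(|x_0|-M)/2$. Therefore $|x_0|\le(2^{n+1}+1)M$.

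So the support numbers $h_K(u_i)$ are bounded. If they converge to $h$, the indicator functions converge almost everywhere to that of $P(h)$. Then $|P(h)|\ge k$, the polytopes converge to $P(h)$, and the means of continuous functions converge. This proves compactness and existence.

Finally, if $z$ minimizes $f$ and $0<r<1$, then
$$\overline f(z+r(K-z))\le r\overline f(K)+(1-r)\min f,$$
which gives the assertions about the volume. ∎

The next lemma converts uniqueness into convexity. It will serve both for the positive and for the negative results.

**Lemma 2.** *Let $f_1,\dots,f_N$ be convex and coercive, and let $c\in\mathbb R^N$. Suppose that, for each $\theta$ in the standard simplex, Problem 1 for $f_\theta=\sum_j\theta_jf_j$ has a unique optimal solution $K_\theta$, and that $\overline{f_\theta}(K_\theta)\le\theta\cdot c$. Then some $K_\theta$ satisfies $\overline{f_j}(K_\theta)\le c_j$ for all $j$.*

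**Proof.** The functions $f_\theta$ have a common convex coercive minorant. By Lemma 1 and uniqueness, $K_\theta$ is continuous in $\theta$. Let $\theta$ maximize $\Psi(\theta)=\overline{f_\theta}(K_\theta)-\theta\cdot c$, and put $\theta'=(1-s)\theta+se_j$ with $0<s<1$. As $K_{\theta'}$ is feasible for the problem with $f_\theta$,
$$\Psi(\theta)\ge\Psi(\theta')\ge(1-s)\Psi(\theta)+s\big(\overline{f_j}(K_{\theta'})-c_j\big).$$
Thus $\overline{f_j}(K_{\theta'})-c_j\le\Psi(\theta)\le0$. Let $s\to0$. ∎

**Remark 3.** For rectangles, (2) holds with $K=(1-t)K_0+tK_1$. This choice already fails with three directions in the plane. Take the $l_1$ norm, a demand point at the origin, $K_0=\operatorname{conv}\{0,e_1,e_2\}$ and $K_1=[0,1]^2$. Then $(K_0+K_1)/2=K_1\cap\{x_1+x_2\le3/2\}$ has average distance $19/21$, whereas $(\overline f(K_0)+\overline f(K_1))/2=5/6$. So the objective is not convex in the support numbers.

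Recall that a finite convex function is locally Lipschitz and almost everywhere differentiable.

**Lemma 4.** *Let $K\subset\mathbb R^d$, $d\ge1$, be balanced at level $\lambda$. Put $\tau=\lambda-\overline f(K)$, and let $X$ be uniform on $K$. Then*
$$E\,\nabla f(X)=0,\qquad E\,[X\cdot\nabla f(X)]=d\tau,\qquad d\tau\ge\overline f(K)-\min f .$$

**Proof.** The function $f-\lambda$ has integral zero on each facet, and on a facet the outer normal $u$ and the number $x\cdot u$ are constant. The divergence theorem therefore gives
$$\int_K\nabla f=0,\qquad \int_K\big(d(f-\lambda)+x\cdot\nabla f\big)=0.$$
These are the two identities. For the inequality, take expectations in $f(z)\ge f(X)+\nabla f(X)\cdot(z-X)$. ∎

### 2.2. As a function of a polygon

We use the following facts about convex bodies $B_0,B_1\subset\mathbb R^d$, see [13, Theorems 7.1.1 and 7.2.1]. The Brunn–Minkowski inequality says that $t\mapsto|(1-t)B_0+tB_1|^{1/d}$ is concave on $[0,1]$, and affine only if the bodies are homothetic. For $d=3$ one has
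$$|(1-t)B_0+tB_1|=|B_0|+3t\,(V-|B_0|)+O(t^2),\qquad V\ge|B_0|^{2/3}|B_1|^{1/3}, \tag{3}$$
where $V$ is a mixed volume. Equality holds in this last inequality, due to Minkowski, only for homothetic bodies.

Let $n=2$. Call a pair $(K,\varphi)$ *admissible* if $K\in\mathcal P(U)$, the function $\varphi:\mathbb R^2\to\mathbb R$ is concave, $\int_K\varphi>0$, and $\varphi$ is non-negative at some point of each face $F(K,u)$, $u\in U$. With $\varphi_-=\max\{-\varphi,0\}$, associate with such a pair
$$B=\{(x,s):x\in K,\ 0\le s\le\varphi(x)\},\qquad \alpha=|B|^{1/3},$$
$$\beta=\Big(\int_K\varphi_-\Big)^{1/3},\qquad w=\Big(\int_K\varphi\Big)^{1/3}.$$
Then $B$ is a convex body in $\mathbb R^3$ and $\alpha^3=w^3+\beta^3$. Moreover $h_B(u,0)=h_K(u)$ for all $u\in U$, so $B$ determines $K$.

**Theorem 5.** *Let $(K_0,\varphi_0)$ and $(K_1,\varphi_1)$ be admissible, let $0<t<1$, and put $K_t=(1-t)K_0+tK_1$. Let $\varphi:\mathbb R^2\to\mathbb R$ be concave, with*
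$$\varphi((1-t)x+ty)\ge(1-t)\varphi_0(x)+t\varphi_1(y)\qquad\text{for }x\in K_0,\ y\in K_1.$$
*Then $(K_t,\varphi)$ is admissible and*
$$\int_{K_t}\varphi\ \ge\ |(1-t)B_0+tB_1|-\big((1-t)\beta_0+t\beta_1\big)^3\ \ge\ \big((1-t)w_0+tw_1\big)^3. \tag{4}$$

**Proof.** Number the $u_i$ in cyclic order, and put $C_i=\{e:u_i\cdot e\le0,\ u_{i+1}\cdot e\le0\}$. Let $\Omega_i$ be the set of unit vectors $(e,\omega)\in\mathbb R^3$ with $e\in C_i\setminus\{0\}$ and $\omega>0$.

We first obtain a formula for $\int_K\psi_-$, where $K\in\mathcal P(U)$ and $\psi$ is a concave function which is non-negative at points $p_i\in F(K,u_i)$. The supporting lines with normals $u_i$ and $u_{i+1}$ meet at a vertex $v_i$ of $K$; the $v_i$ need not be distinct. The function $\psi$ is non-negative on $\operatorname{conv}\{p_1,\dots,p_m\}$. The rest of $K$ is covered by the triangles $T_i=\operatorname{conv}\{p_i,v_i,p_{i+1}\}$, which have disjoint interiors. On $\Omega_i$ define
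$$\rho_i(e,\omega)=\min\{r\ge0:\ v_i+re\in K,\ \psi(v_i+re)+r\omega\ge0\}.$$

If $T_i$ is degenerate, then $v_i$ is $p_i$ or $p_{i+1}$, and $\rho_i=0$. Otherwise the ray $v_i+re$ leaves $T_i$ at some $r=r^*$ through the segment $[p_i,p_{i+1}]$, on which $\psi\ge0$. Hence $\rho_i\le r^*$. By concavity, $\psi(v_i+re)+r\omega$ is negative on $[0,r^*]$ exactly for $r<\rho_i$.

It follows that, up to a null set, $\{(x,s):x\in T_i,\ 0<s<-\psi(x)\}$ is the star-shaped set with center $(v_i,0)$ and radial function $\rho_i$. Thus
$$\int_K\psi_-=\frac13\sum_{i=1}^m\int_{\Omega_i}\rho_i^3. \tag{5}$$

The polygon $K_t$ belongs to $\mathcal P(U)$. Its faces $F(K_t,u_i)$ and its vertices $v_i$ are the convex combinations of those of $K_0$ and $K_1$. So $\varphi$ is non-negative somewhere on each of these faces, and (5) applies to all three pairs. From the definition of $\rho_i$,
$$\rho_i^{\,t}\le(1-t)\rho_i^{\,0}+t\rho_i^{\,1}.$$
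The triangle inequality in $L^3$ then gives
$$\int_{K_t}\varphi_-\le\big((1-t)\beta_0+t\beta_1\big)^3.$$
On the other hand, $\{(x,s):x\in K_t,\ 0\le s\le\varphi(x)\}$ contains $(1-t)B_0+tB_1$. Subtracting, we get the first inequality in (4).

By the Brunn–Minkowski inequality, and by the triangle inequality for the $l_3$ norm of the vectors $(w_j,\beta_j)$,
$$|(1-t)B_0+tB_1|\ge\big((1-t)\alpha_0+t\alpha_1\big)^3\ge\big((1-t)w_0+tw_1\big)^3+\big((1-t)\beta_0+t\beta_1\big)^3.$$
This is the second inequality. In particular $\int_{K_t}\varphi>0$. ∎

We now derive a first-order form of Theorem 5 that passes to products. We need Brenier's theorem [14], see also [15, Theorem 2.12]: if $Y$ and $\xi$ are bounded random vectors in $\mathbb R^d$ and $Y$ has a density, then there is a convex function $b:\mathbb R^d\to\mathbb R$ such that $\nabla b(Y)$ has the law of $\xi$.

**Theorem 6.** *Let $U\subset\mathbb R^d$, where either $d=2$ or $U$ has $d+1$ elements. Let $K$ be balanced at level $\lambda$, with $\tau=\lambda-\overline f(K)>0$. Let $L\in\mathcal P(U)$ and $r=(|L|/|K|)^{1/d}$. Then there is a pair of random vectors $X,Y$, uniform on $K$ and $L$ respectively, such that*
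$$S:=E\,[\nabla f(X)\cdot(Y-X)]\ \ge\ d\tau(r-1), \tag{6}$$
*and the inequality is strict unless $L$ is homothetic to $K$.*

**Proof.** If $U$ has $d+1$ elements, then $L=c+rK$ for some $c$. With $Y=c+rX$, Lemma 4 gives equality in (6).

Let $d=2$. By Brenier's theorem there is a convex $b$ such that $\nabla b(Y)$ and $\nabla f(X)$ have the same law. Taking $X$ and $Y$ conditionally independent given this common value, we may assume that $\nabla b(Y)=\nabla f(X)$ almost surely. Put
$$K_0=K,\qquad \varphi_0=\lambda-f,\qquad \varphi_1=\overline b(L)+\tau r-b.$$
Since $K$ is balanced, $(K_0,\varphi_0)$ is admissible, and $w_0^3=\tau|K|$.

We have $\int_L\varphi_1=\tau r|L|=r^3w_0^3>0$. Let $K_1$ be the smallest member of $\mathcal P(U)$ that contains $L\cap\{\varphi_1\ge0\}$. Then $K_1\subset L$, and each face $F(K_1,u)$ meets $\{\varphi_1\ge0\}$. Also $\varphi_1<0$ on $L\setminus K_1$. So $(K_1,\varphi_1)$ is admissible and
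$$w_1\ge rw_0. \tag{7}$$

For $0<t<1$, the function
$$\varphi_t(z)=\max_{y\in K_1}\Big\{(1-t)\varphi_0\Big(\frac{z-ty}{1-t}\Big)+t\varphi_1(y)\Big\}$$
is concave and satisfies the hypothesis of Theorem 5. From (3) and the first inequality in (4),
$$\int_{K_t}\varphi_t\ge w_0^3+3t\,(V-\beta_0^2\beta_1-w_0^3)+O(t^2).$$
The inequalities of Minkowski and Hölder give
$$V\ge\alpha_0^2\alpha_1\ge w_0^2w_1+\beta_0^2\beta_1. \tag{8}$$

We next bound $\int_{K_t}\varphi_t$ from above. At each point $z$ where $f$ is differentiable, $\varphi_0$ lies below its tangent plane. Hence $\varphi_t(z)\le\varphi_0(z)+t\chi(z)$, where
$$\chi(z)=-\varphi_0(z)+\max_{y\in K_1}\{\varphi_1(y)+\nabla f(z)\cdot(y-z)\}$$
is locally bounded.

Up to an area $O(t^2)$, the polygons $K_t$ and $K$ differ by strips along the edges of $K$. The strip along the edge with normal $u$ has signed width $t(h_{K_1}(u)-h_K(u))$. Since $\varphi_0$ is continuous and has integral zero on every edge, $\int_{K_t}\varphi_0=w_0^3+o(t)$. Consequently
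$$\int_{K_t}\varphi_t\le w_0^3+t\int_K\chi+o(t).$$
Comparing the two estimates and using (7) and (8),
$$\int_K\chi\ \ge\ 3(V-\beta_0^2\beta_1-w_0^3)\ \ge\ 3(w_0^2w_1-w_0^3)\ \ge\ 3\tau(r-1)|K|. \tag{9}$$

Because $\nabla f(X)=\nabla b(Y)$, the concave function $y\mapsto\varphi_1(y)+\nabla f(X)\cdot y$ attains its maximum over $\mathbb R^2$ at $Y$. Therefore
$$\frac1{|K|}\int_K\chi\le-\tau+E\varphi_1(Y)+S=\tau(r-1)+S.$$
Together with (9), this proves (6).

Suppose that equality holds in (6). Then it holds in (7) and throughout (8). So $B_1$ is homothetic to $B_0$ with ratio $\alpha_1/\alpha_0$, and equality in Hölder's inequality gives $\alpha_1/\alpha_0=w_1/w_0=r$. Since $B_j$ determines the support numbers of $K_j$, we get $K_1=c+rK$. Thus $|K_1|=|L|$, and $K_1\subset L$ forces $L=c+rK$. ∎

### 2.3. As a function of a product

A linear change of variables preserves ratios of volumes and means over faces. When $U$ is split we may therefore assume that it is already in product form.

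The following estimate takes the place of the gradient inequality for a convex objective.

**Theorem 7.** *Let $U$ be split, let $K$ be balanced at level $\lambda$, and put $\tau=\lambda-\overline f(K)$. Then $\tau\ge0$, and every $L\in\mathcal P(U)$ satisfies*
$$\overline f(L)\ \ge\ \overline f(K)+n\tau\Big(\big(|L|/|K|\big)^{1/n}-1\Big). \tag{10}$$
*If $\tau>0$, equality is possible only when $L$ is homothetic to $K$.*

**Proof.** By Lemma 4, $\tau\ge0$. If $\tau=0$, the same lemma gives $\overline f(K)=\min f$, and (10) is clear. Let $\tau>0$.

Write $K=\prod_jK^j$ and $L=\prod_jL^j$, and put $r_j=(|L^j|/|K^j|)^{1/d_j}$. Let $f_j$ be the convex coercive function on $\mathbb R^{d_j}$ obtained by averaging $f$ over the factors $K^i$, $i\ne j$. For $u\in U_j$, the face $F(K,u)$ is the product of $F(K^j,u)$ and these factors. So $K^j$ is balanced for $f_j$ at level $\lambda$, with the same $\tau$.

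Take the pairs $(X_j,Y_j)$ given by Theorem 6, independently for different $j$. Then $X=(X_j)_j$ and $Y=(Y_j)_j$ are uniform on $K$ and $L$. By independence and differentiation under the integral sign,
$$E[\nabla_jf(X)\mid X_j,Y_j]=\nabla f_j(X_j),$$
where $\nabla_j$ is the gradient in the $j$th group of variables. Since $f$ is convex,
$$
\begin{aligned}
\overline f(L)-\overline f(K)&\ge E[\nabla f(X)\cdot(Y-X)]=\sum_jE[\nabla f_j(X_j)\cdot(Y_j-X_j)]\\
&\ge\tau\sum_jd_j(r_j-1)\ \ge\ n\tau\Big(\prod_jr_j^{d_j/n}-1\Big).
\end{aligned}
$$
The last step is the inequality of the arithmetic and geometric means. This proves (10). In case of equality, each $L^j$ is homothetic to $K^j$ and all the $r_j$ coincide. ∎

## 3. Determining an optimal solution

### 3.1. Optimality and uniqueness

**Theorem 8.** *Let $U$ be split and let Problem 1 be non-degenerate. A polytope $K\in\mathcal P(U)$ is optimal if and only if it is balanced and $|K|=k$. Any two optimal solutions are translates of each other. If $K$ and $K+v$ are both optimal, then $f$ is affine on $[x,x+v]$ for every $x\in K$.*

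**Proof.** Let $K$ be balanced with $|K|=k$. Non-degeneracy and Lemma 4 give $\tau>0$. By Theorem 7, $K$ is optimal, and any other optimal solution is a translate of $K$.

Conversely, let $K$ be optimal, so that $|K|=k$ by Lemma 1. Define $\lambda$ by
$$nk\lambda=\int_K(nf+x\cdot\nabla f).$$
Fix $u\in U$, and obtain $K_\varepsilon$ from $K$ by adding $\varepsilon$ to the support number $h_K(u)$. Here $\varepsilon$ is small and negative, or of either sign if $F(K,u)$ is a facet. The number $\delta=|K_\varepsilon|-k$ has the sign of $\varepsilon$.

The region between $K$ and $K_\varepsilon$ is either a thin slab along a facet, or the product of a small triangle at a vertex of a polygonal factor with the other factors. In both cases
$$\int_{K_\varepsilon}f-\int_Kf=\delta\,\overline f(F(K,u))+o(\delta).$$
Put $s=(k/(k+\delta))^{1/n}=1-\delta/(nk)+o(\delta)$, so that $|sK_\varepsilon|=k$. By dominated convergence,
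$$\int_{sK_\varepsilon}f-\int_{K_\varepsilon}f=\int_{K_\varepsilon}\big(s^nf(sx)-f(x)\big)\,dx=(s-1)\big(nk\lambda+o(1)\big)=-\delta\lambda+o(\delta).$$
Optimality yields $\delta\big(\overline f(F(K,u))-\lambda\big)+o(\delta)\ge0$. Hence $K$ is balanced at level $\lambda$.

Finally, let $K$ and $K+v$ be optimal. The continuous function $f(x)+f(x+v)-2f(x+v/2)$ is non-negative. Its mean over $K$ is at most zero, because $K+v/2$ is feasible. So it vanishes on $K$, which gives the last assertion. ∎

**Corollary 9.** *Let $U$ be split. If $\gamma$ is a strict gauge, or if $f$ is strictly convex, then Problem 1 is non-degenerate and has exactly one optimal solution. In particular, (Q) holds.*

**Proof.** It suffices to show that, for $v\ne0$, the function $f$ cannot be affine on $[x,x+v]$ for all $x$ in a non-empty open set. This excludes both degeneracy and a second solution. For strictly convex $f$ it is clear.

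Let $\gamma$ be strict and let $a$ belong to the support of $p$. If $f$ is affine on $[x,x+v]$, then
$$\gamma(x-a)+\gamma(x+v-a)=\gamma(2x+v-2a).$$
So $x-a$ and $v$ are linearly dependent. Hence $x$ lies on the line $a+\mathbb Rv$, which has empty interior since $n\ge2$. ∎

**Remark 10.** In the plane, the non-degenerate instances of Problem 1 reduce to a one-parameter family of convex programs. Fix $\lambda$. By Theorem 5, the polygons $L$ for which $(L,\lambda-f)$ is admissible form a convex set in the support numbers, and $\big(\int_L(\lambda-f)\big)^{1/3}$ is concave on it.

Any polygon with positive integral can be trimmed to an admissible one without decreasing the integral, as in the proof of Theorem 6. So a maximizer of this concave function solves Problem 1 for its own area. Conversely, let $K$ be optimal, with level $\lambda$. With $r=(|L|/|K|)^{1/2}$, inequality (10) gives
$$\int_L(\lambda-f)\le\tau|K|\,r^2(3-2r)\le\tau|K|=\int_K(\lambda-f),$$
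so $K$ is a maximizer.

### 3.2. Convexity

**Theorem 11.** *Let $U$ be split, let $K_0,K_1\in\mathcal P(U)$, and let $0<t<1$. There is one $K\in\mathcal P(U)$ that satisfies (2) for every convex function $f:\mathbb R^n\to\mathbb R$. In particular, (C) holds.*

**Proof.** Define $k$ by $k^{1/n}=(1-t)|K_0|^{1/n}+t|K_1|^{1/n}$, and put $c(g)=(1-t)\overline g(K_0)+t\overline g(K_1)$.

Let $g$ be strictly convex and coercive. By Corollary 9 and Theorem 8, Problem 1 for $g$ has a unique solution $K^g$, which is balanced and has volume $k$. Apply (10) to $K^g$ with $L=K_0$ and with $L=K_1$, and add with weights $1-t$ and $t$. The terms containing $\tau$ cancel, so $\overline g(K^g)\le c(g)$.

Now take finitely many convex functions $g_1=|x|^2,g_2,\dots,g_N$, and $\varepsilon>0$. Lemma 2 applies to $f_j=g_j+\varepsilon|x|^2$ and $c_j=c(f_j)$. It gives a polytope of volume $k$ on which $\overline{f_j}\le c(f_j)$ for all $j$. The inequality for $j=1$ places this polytope in the family
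$$\{K\in\mathcal P(U):\ |K|\ge k,\ \overline{g_1}(K)\le c(g_1)\},$$
which is compact by Lemma 1. Letting $\varepsilon\to0$, we obtain a member of this family with $\overline{g_j}(K)\le c(g_j)$ for all $j$.

Thus the closed conditions $\overline g(K)\le c(g)$, for $g$ convex, have the finite intersection property on a compact set. Some $K$ satisfies them all. ∎

### 3.3. Orientations for which these properties fail

Call $U$ *monotypic* if every polytope whose set of facet normals is exactly $U$ is simple, that is, has exactly $n$ facets at each vertex, see [12]. We show that both (C) and (Q) require this condition.

**Lemma 12.** *If $U$ is not monotypic, there exist $K_+,K_-\in\mathcal P(U)$ and functions $g_j(x)=(\ell_j\cdot x-t_j)_+$, $j=0,\dots,m$, with $\ell_j\neq0$ and with coercive sum, such that no $M\in\mathcal P(U)$ with $|M|\ge\min\{|K_+|,|K_-|\}$ satisfies*
$$\overline{g_j}(M)\le\tfrac12\big(\overline{g_j}(K_+)+\overline{g_j}(K_-)\big),\qquad j=0,\dots,m. \tag{11}$$

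**Proof.** Let $P=P(h)$ have facets $F_1,\dots,F_m$ and a non-simple vertex, which we place at the origin. Write $|F_i|$ for the $(n-1)$-volume of $F_i$. The set $I=\{i:h_i=0\}$ has more than $n$ elements, and it is not the whole index set because $P$ is bounded.

Put $\ell=\sum_{i\in I}u_i$. This vector has negative inner product with each non-zero point of the cone of $P$ at the origin. For $y\in\mathbb R^I$, let $\Phi(y)$ be the volume of the polytope
$$B(y)=\{(x,s):\ u_i\cdot x\le y_i\ (i\in I),\ \ 0\le s\le1+\ell\cdot x\}\subset\mathbb R^{n+1}.$$
Since $B((1-t)y+ty')\supset(1-t)B(y)+tB(y')$, the function $\Phi^{1/(n+1)}$ is concave, hence continuous, near $0$. Let $\eta$ be a supergradient at $0$.

On the $n$-dimensional subspace $T=\{(u_i\cdot c)_{i\in I}:c\in\mathbb R^n\}$ we have $\Phi=(1+\ell\cdot c)^{n+1}\Phi(0)$ for small $c$. So $\eta$ does not vanish on $T$. As $|I|>n$, there is a small $y\notin T$ with $\eta\cdot y=0$. Then $\Phi(sy)\le\Phi(0)$ for $|s|\le1$.

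If $\Phi(y)=\Phi(0)$, the equality case of the Brunn–Minkowski inequality makes $B(y)$ a translate of $B(0)$. For small $y$, every inequality with $i\in I$ defines a facet of both, so this would give $y\in T$. Therefore
$$\Phi(y)+\Phi(-y)<2\Phi(0).$$

Extend $y$ to $\mathbb R^m$ so that $\sum_i|F_i|y_i=0$. For $z\in\mathbb R^m$, let $\Phi(z)$ refer to the coordinates in $I$. Any $z$ satisfying
$$z_i\le\frac{y_i^2}{2N}\quad(i=1,\dots,m),\qquad\sum_i|F_i|z_i\ge0 \tag{12}$$
has norm $O(1/N)$. Fix $N>\max_i|y_i|$ so large that (12) implies $2\Phi(z)>\Phi(y)+\Phi(-y)$.

For small $\varepsilon>0$ put
$$K_\pm=P(h\pm\varepsilon y),\qquad g_0(x)=(\ell\cdot x+\varepsilon)_+,\qquad g_i(x)=(u_i\cdot x-h_i+N\varepsilon)_+ .$$
The volume is a $C^1$ function of the support numbers near $h$, with partial derivatives $|F_i|$ at $h$. Hence $|K_\pm|=|P|+o(\varepsilon)$.

Suppose that polytopes $M_\varepsilon$ with $|M_\varepsilon|\ge\min|K_\pm|$ satisfy (11) along a sequence $\varepsilon\to0$. The mean over $M_\varepsilon$ of the coercive function $\sum_i(u_i\cdot x-h_i)_+$ tends to zero. By Lemma 1 the sequence has limit points, and each of them lies in $P$ and has volume at least $|P|$. So $M_\varepsilon\to P$.

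Write the support numbers of $M_\varepsilon$ as $h+\varepsilon z^\varepsilon$, where $\varepsilon z^\varepsilon\to0$. The sections of $M_\varepsilon$ parallel and close to $F_i$ have $(n-1)$-volume $|F_i|+o(1)$. Thus
$$\int_{M_\varepsilon}g_i=\tfrac12\varepsilon^2\big(|F_i|+o(1)\big)(z_i^\varepsilon+N)_+^2 .$$
The same formula holds for $K_\pm$, with $\pm y$ in place of $z^\varepsilon$. All three volumes tend to $|P|$, so (11) gives
$$(z_i^\varepsilon+N)_+^2\le(1+o(1))(N^2+y_i^2).$$
Hence $\limsup z_i^\varepsilon\le y_i^2/(2N)$. By the mean value theorem, the volume constraint gives
$$\sum_i\big(|F_i|+o(1)\big)z_i^\varepsilon\ge o(1).$$
So $z^\varepsilon$ is bounded, and a subsequence converges to some $z$ satisfying (12).

Near the origin only the inequalities with $i\in I$ matter. By scaling,
$$\int_{M_\varepsilon}g_0=\varepsilon^{n+1}\Phi(z^\varepsilon),\qquad \int_{K_\pm}g_0=\varepsilon^{n+1}\Phi(\pm y).$$
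Now (11) for $j=0$ yields $2\Phi(z)\le\Phi(y)+\Phi(-y)$, contrary to the choice of $N$. Thus every sufficiently small $\varepsilon$ has the required property. ∎

**Theorem 13.** *If $U$ is not monotypic, then (C) fails. Moreover, there are a strictly convex norm, a finitely supported demand and a number $k>0$ for which Problem 1 has at least two optimal solutions.*

**Proof.** Take the data of Lemma 12, rescaled so that $|\ell_j|=1$, and put $k=\min|K_\pm|$. Let $D$ contain one unit vector from each of the lines $\mathbb R\ell_j$, and put $\gamma_0(x)=\sum_{v\in D}|v\cdot x|$. We first represent each $g_j$ by a demand.

Given $j$ and a real number $\sigma$, choose $a$ with $\ell_j\cdot a=\sigma$. Choose $b$ with $\ell_j\cdot b=0$ and $v\cdot b\ne0$ for all $v\in D\setminus\{\pm\ell_j\}$. Then
$$\frac{\gamma_0(x-a-b)+\gamma_0(x-a+b)}2=|\ell_j\cdot x-\sigma|+\sum_{v\in D\setminus\{\pm\ell_j\}}\max\{|v\cdot(x-a)|,\,|v\cdot b|\}.$$
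If $b$ is multiplied by a large number, the last sum attains its minimum value at every point of $K_+\cup K_-$. Also, for real $s$ and $R$,
$$\tfrac12\big(|s-t_j|+|s+R|\big)\ge(s-t_j)_++\tfrac12(t_j+R),$$
with equality when $s\ge-R$. Use $\sigma=t_j$ and $\sigma=-R$, with $R$ large. We obtain a demand $p_j$, supported on at most four points, and a constant $\kappa_j$ such that
$$\int\gamma_0(x-a)\,dp_j(a)\ge g_j(x)+\kappa_j\quad\text{on }\mathbb R^n,\quad\text{with equality on }K_+\cup K_- .$$

For $\delta>0$, the function $\gamma(x)=\gamma_0(x)+\delta|x|$ is a strictly convex norm. Let $f_j$ be the average distance function of $p_j$ for this norm, and put $c_j=\frac12(\overline{f_j}(K_+)+\overline{f_j}(K_-))$.

A feasible $M$ with $\overline{f_j}(M)\le c_j$ for all $j$ satisfies (11) up to an error $O(\delta)$. If such polytopes existed for arbitrarily small $\delta$, Lemma 1 applied to $\sum_jg_j$ would give a limit contradicting Lemma 12. Fix a $\delta$ for which there is no such $M$. Then (C) fails for $K_+$, $K_-$ and $t=1/2$.

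Since $K_\pm$ are feasible, the optimal value for the demand $\sum_j\theta_jp_j$ is at most $\theta\cdot c$. If each of these problems had a unique solution, Lemma 2 would produce a polytope $M$ of the excluded kind. So one of them has at least two solutions. ∎

The next lemma is, in substance, the description of the centrally symmetric monotypic polytopes in [12]. A proof is included for completeness.

**Lemma 14.** *If $U=-U$ is monotypic, then $U$ is split, with all $d_j\le2$.*

**Proof.** The set of all $h$ for which every $u_i$ defines a facet of $P(h)$ is open and convex. The normal fan of a simple polytope does not change under small perturbations of $h$. Hence all these polytopes have the same normal fan $\Sigma$.

Let $E$ be a subspace spanned by elements of $U$, and put $h_i=1+R\operatorname{dist}(u_i,E)$. These are support numbers of a smooth convex body, namely the unit ball plus $R$ times the unit ball of $E^\perp$. So every $u_i$ defines a facet of $P(h)$.

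The set $G=\{x\in E:u\cdot x\le1\text{ for }u\in U\cap E\}$ is bounded because $U=-U$. For large $R$, the inequalities with $u_i\notin E$ are strict on $G$. The orthogonal projection of $P(h)$ onto $E$ lies in $G$. Therefore each $w\in E$ is maximized over $P(h)$ at a point of $G$, where all active normals belong to $E$.

It follows that the smallest cone of $\Sigma$ containing $w$ is generated by elements of $U\cap E$. In particular, if two such subspaces meet in a line, that line meets $U$.

Call a non-zero vector *marked* if it is a multiple of an element of $U$, and let $e_1,\dots,e_n$ be any basis of marked vectors. Suppose that some marked vector has $\nu\ge3$ non-zero coordinates. After renumbering and rescaling the basis, it is $e=e_1+\dots+e_\nu$.

Intersecting $\operatorname{span}(e_1,e_2,e_3)$ with $\operatorname{span}(e,e_4,\dots,e_\nu)$ shows that $e_1+e_2+e_3$ is marked. Further intersections show that $e_1+e_3$, $e_2+e_3$ and $e_1-e_2$ are marked. If $je_1+e_3$ is marked, then so are, in turn,
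$$je_1+e_2+e_3\in\operatorname{span}(je_1+e_3,\,e_2)\cap\operatorname{span}(e_1,\,e_2+e_3),$$
$$(j+1)e_1+e_3\in\operatorname{span}(je_1+e_2+e_3,\,e_1-e_2)\cap\operatorname{span}(e_1,e_3).$$
This produces infinitely many directions in $U$, which is impossible.

So, in every marked basis, each element of $U$ has at most two non-zero coordinates. Suppose that $u$ had support $\{1,2\}$ and $u'$ had support $\{2,3\}$. After replacing $e_2$ by $u$, the vector $u'$ would have three non-zero coordinates. Hence supports of size two are equal or disjoint, which is the required splitting. ∎

**Theorem 15.** *Let $U=-U$. The following statements are equivalent:*

1. *up to a linear change of variables, the members of $\mathcal P(U)$ are products of polygons and segments, that is, $U$ is split;*
2. *$U$ has the convexity property (C);*
3. *$U$ has the uniqueness property (Q).*

**Proof.** Statement 1 implies the other two by Theorem 11 and Corollary 9. Either of them implies that $U$ is monotypic by Theorem 13, and then statement 1 follows from Lemma 14. ∎

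For $n\ge3$, the set formed by the coordinate vectors $\pm e_i$ and by $\pm(e_1+e_2+e_3)/\sqrt3$ is not split, because it contains a minimal dependent set of rank three. So adding a single direction to the model of [5] can destroy both properties in every dimension $n\ge3$, whereas no choice of directions destroys them in the plane.

## 4. An example

We return to an instance of [5, Section 4]. The demand is uniform on $\{(\pm1,0),(0,\pm5)\}$, the norm is $l_1$ and $k=4$. The best rectangle has average distance $3.5$. We now allow sides in all the directions that are multiples of $45^\circ$.

For $|x_2|\le5$ one has $f=3+g/2$, where
$$g(x)=|x_1|+|x_2|+(|x_1|-1)_+ .$$
The origin is the only minimizer of $f$, so the problem is non-degenerate. Consider the hexagons
$$K=\{x:\ |x_1|\le c,\ |x_1|+|x_2|\le s\},\qquad1<c<s<5.$$
The means of $g$ over the faces $F(K,u)$ are as follows.

| Face | Mean of $g$ |
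|---|---|
| Four oblique sides | $s+(c-1)^2/(2c)$ |
| Two vertical sides | $(3c+s)/2-1$ |
| Vertices $(0,\pm s)$, for $u=\pm e_2$ | $s$ |

The third value is smaller than the first. Hence $K$ is balanced exactly when the first two agree, that is, when $s=2c-1/c$. The area is then $4sc-2c^2=6c^2-4$, and the constraint $|K|=4$ gives
$$c=\frac2{\sqrt3},\qquad s=\frac5{2\sqrt3},\qquad\overline f(K)=\frac{29+22/\sqrt3}{12}\approx3.4751.$$

By Theorem 8 this hexagon is globally optimal, although it does not use the horizontal direction. It is also the only solution, even though the norm is not strict. Indeed, for $v\neq0$ and small $\varepsilon>0$ we have $-\varepsilon v\in K$, and $f$ is not affine on $[-\varepsilon v,(1-\varepsilon)v]$, since its unique minimizer is interior to that segment.

## 5. Conclusions

The convexity, optimality and uniqueness results known for a rectangular facility extend to polygons with any prescribed finite set of normals, and to products of polygons and simplices in any dimension. In these cases a non-degenerate problem is solved by balancing the faces, and its optimal shape is unique for every gauge. When the facets are required to be parallel to given hyperplanes, the products of polygons and segments are the only families with property (C) or property (Q).

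For non-symmetric $U$ in dimension $n\ge3$, we have shown that being split is sufficient for these properties and that being monotypic is necessary. The sets between these two conditions are not decided here. The norm in Theorem 13 depends on $U$, so uniqueness for the Euclidean norm alone is also left open outside the split case.
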